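\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem*{remark}{Remark}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\err}{err}

\title{The Generalization of Mini-batch Adam in Two-Layer CNNs:\\ A Short Proof and a Corrected Batch-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The batch size can decide whether Adam generalizes. Tang, Zhang, Cao and Zou (2025) state that, on a sparse feature--noise model, Adam with $\ell_2$ regularization trains a two-layer CNN to zero training error and vanishing test error once an epoch has logarithmically many steps. We give a short, self-contained proof of this conclusion under one more hypothesis: the number of steps per epoch exceeds an explicit threshold $N_*$ by a polylogarithmic factor. We do not prove the original statement at full strength, because it is false. We show that polynomially below $N_*$, under all of the original assumptions, the expected test error can be at least $1/4-o(1)$. Both results follow from the fact that Adam soft-thresholds the initial noise weights.
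\end{abstract}

\section{Introduction}

Adam \cite{kb} is normally run on mini-batches, and a small learning rate does not make it follow its full-batch trajectory. Zou et al.\ \cite{zou} gave a data model on which full-batch Adam memorizes noise and fails to generalize. Tang et al.\ \cite{tang} studied mini-batches in the same model. Their central result, Theorem~4.2 of \cite{tang}, says that with $n$ samples and batch size $B$, Adam attains zero training error and $o(1)$ test error whenever
\[
N:=n/B\ \ge\ \Theta(\log\epsilon^{-1}),
\]
where $\epsilon$ is Adam's stability constant. The proof approximates Adam by SignSGD in several cases, runs coupled inductions for the feature and the noise, and adds a descent lemma. We know of no other proof.

This paper simplifies that argument and corrects its statement.
\begin{itemize}
\item Theorem~\ref{thm:pos} proves the conclusion, with exponentially small test error, when also $N=\omega(N_*\log^2 n)$, for $N_*$ defined in \eqref{eq:nstar}. We first solve for the noise weights, for all time and with no information about the feature. Two scalar margins then remain. The proof consists of three short lemmas and uses no surrogate algorithm or descent lemma.
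\item Theorem~\ref{thm:neg} shows that the added hypothesis cannot be dropped, or weakened by a polynomial factor. Below the threshold, the noise is memorized briefly. This reverses every feature coordinate, and none of them recovers. The proof of Theorem~\ref{thm:pos} does not use this part.
\end{itemize}
The only outside tools are Gaussian tail bounds and Hoeffding's inequality for sums of independent sub-Gaussian variables.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the theorems, Section~\ref{sec:outline} reduces them to lemmas, and Section~\ref{sec:conc} lists the limitations. The appendices contain the remaining proofs.

\paragraph{Notation.} Asymptotics are as $n\to\infty$, uniformly over steps, neurons, samples and coordinates. A tilde, as in $\tilde O$, hides powers of $\log n$. We write $\poly(n)$ and $\polylog(n)$ for $\Theta(n^c)$ and $\Theta(\log^c n)$ with a constant $c>0$, and $[x]_+=\max\{x,0\}$.

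\section{Related Work}\label{sec:rel}

\paragraph{Adaptive optimization methods.} Reddi et al.\ \cite{reddi} showed that frequent small gradients can outweigh rare large ones in Adam. Balles and Hennig \cite{bh} developed the comparison with sign descent. The rapid decay of inactive weights under Adam with $\ell_2$ regularization is studied in \cite{yag,mehta}, and its speed of about one learning rate per step is examined in \cite{forget}. The idea that this decay erases the noise weights between visits to a sample is due to \cite{tang}. Lemma~\ref{lem:noise} sharpens it to a formula for the trajectory.

\paragraph{Implicit bias.} On separable linear problems, full-batch Adam maximizes the $\ell_\infty$ margin \cite{zzc}. The effect of sampling on the bias of Adam is studied in \cite{baek,cs}. We do not use these results.

\paragraph{Feature learning.} Tracking feature and noise separately follows \cite{al,cao}. The model, the disjointness of the noise supports, and the reversal of the feature by memorized noise come from \cite{zou}. The bound on a single update and the truncation of Adam's memory are standard and are also used in \cite{tang}. A condition equivalent to $N\le\tilde O(N_*)$ appears in the analysis of large-batch AdamW in \cite{tang}, but not in its treatment of mini-batch Adam.

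\section{Problem Setup}\label{sec:setup}

\begin{definition}[Data model]
Let $\vb=(1,0,\dots,0)\in\mathbb R^d$. Draw a uniform label $y\in\{\pm1\}$. Independently, draw a uniform $s$-subset of $\{2,\dots,d\}$, and let $\bz$ have i.i.d.\ $\mathcal N(0,\sigma_p^2)$ entries there and zeros elsewhere. The input consists of the two patches $y\vb$ and $\bxi=\bz-\alpha y\vb$, in random order. Call this distribution $\mathcal D$. The training set $\mathcal S$ consists of $n$ independent draws.
\end{definition}

\begin{definition}[Two-layer CNN]
Let $\sigma(x)=[x]_+^q$ for a constant $q\ge3$. The outputs are
\[
F_j=\sum_{r=1}^m\big[\sigma(\la\wb_{j,r},y\vb\ra)+\sigma(\la\wb_{j,r},\bxi\ra)\big],\qquad j\in\{\pm1\}.
\]
The initial weights $\Wb^{(0)}$ are i.i.d.\ $\mathcal N(0,\sigma_0^2)$. The errors $\err_{\mathcal S}$ and $\err_{\mathcal D}$ are the probabilities of $F_y\le F_{-y}$ under $\mathcal S$ and $\mathcal D$.
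\end{definition}

\paragraph{Training algorithm.} Each epoch splits $\mathcal S$ into $N=n/B$ batches. The splits and their order are independent of the data and the initialization, which allows both a cyclic order and random reshuffling. At step $t$ the objective is the mean of $\log(1+e^{F_{-y}-F_y})$ over the batch $\mathcal I_t$, plus $\frac\lambda2\|\Wb\|_F^2$. For a coordinate $x$, let $p_t$ be \emph{minus} the partial derivative of this objective. Adam sets
\begin{equation}\label{eq:adam}
\begin{gathered}
M_t=(1-\beta_1)\sum_{h=0}^t\beta_1^hp_{t-h},\qquad V_t=(1-\beta_2)\sum_{h=0}^t\beta_2^hp_{t-h}^2,\\
u_t=\frac{M_t}{\sqrt{V_t}+\epsilon},\qquad x_{t+1}=x_t+\eta u_t .
\end{gathered}
\end{equation}
This is the indexing in the proofs of \cite{tang}. Its main text applies $u_{t-1}$ at step $t$, a lag that would change only constants below.

\begin{condition}\label{cond}
The parameters satisfy the following.
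\begin{enumerate}
\item $d,s=\poly(n)$, $s=\Theta(d^{1/2}/n^2)$, $\sigma_p^2=1/(s\polylog(n))$, and $0\le\alpha\le\sigma_p\polylog(n)$.
\item $\sigma_0=\Theta(d^{-1/4})$, $m=\polylog(n)$, and $m\ge12\log n$.
\item $\beta_1,\beta_2\in[0,1)$ are constants with $\beta_1^2<\beta_2$, and $0<\lambda=o(\sigma_0^{q-2}\sigma_p/n)$.
\item $\eta=1/\poly(n)$, $\eta\le\min\{\lambda,1/d\}$, and $\epsilon=\Theta(\lambda\eta)$.
\item Training lasts $T$ steps, a whole number of epochs, with $T\le n^{O(1)}$ and $\eta T\to\infty$.
\end{enumerate}
\end{condition}
This covers the setting of \cite{tang}, where $\alpha=\sigma_p\polylog(n)$ and training lasts $\poly(n)/\eta$ epochs. The bound on $\eta$ follows from the standing relation $\eta=o(\lambda\sigma_0^q\sigma_p^q)$ in its Appendix~A.1. The lower bound on $m$ makes its unspecified polylogarithm explicit.

\section{Main Results}\label{sec:main}

The threshold is
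\begin{equation}\label{eq:nstar}
N_*=s\sigma_p\,\alpha^{1/(q-1)} .
\end{equation}

\begin{theorem}[Mini-batch Adam]\label{thm:pos}
Assume Condition~\ref{cond}, $N\ge C\log\epsilon^{-1}$ for a large enough constant $C$, and
\begin{equation}\label{eq:extra}
N=\omega(N_*\log^2n).
\end{equation}
Then with probability $1-O(n^{-2})$,
\begin{itemize}
\item $\err_{\mathcal S}(\Wb^{(T)})=0$;
\item $\err_{\mathcal D}(\Wb^{(T)})\le e^{-\Omega(s)}$.
\end{itemize}
\end{theorem}

Theorem~4.2 of \cite{tang} omits \eqref{eq:extra} and claims test error $o(1)$ with probability $1-n^{-1}$. This would make the expected test error $o(1)$, which the next theorem rules out.

\begin{theorem}[Failure below the threshold]\label{thm:neg}
Assume Condition~\ref{cond}, $B\ge\log^2n$, and $n^\kappa\le N\le n^{-\kappa}N_*$ for a constant $\kappa>0$. Let $\epsilon\ge C_0\lambda\eta$, where $C_0$ is a large enough constant depending only on $q,\beta_1,\beta_2$. Then
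\begin{itemize}
\item with probability $1-o(1)$, $\la\wb_{j,r}^{(T)},j\vb\ra<0$ for all $j,r$;
\item $\mathbb E\,\err_{\mathcal D}(\Wb^{(T)})\ge1/4-o(1)$.
\end{itemize}
\end{theorem}

For the value of $\alpha$ in \cite{tang}, $N_*=\tilde\Theta(s^{(q-2)/(2q-2)})$ is polynomial in $n$. For example, take
\[
q=3,\quad d=n^{10},\quad s=n^3,\quad \lambda=n^{-6},\quad \eta=n^{-19},\quad\epsilon=C_0\lambda\eta .
\]
These values satisfy all the parameter relations of \cite{tang}, including those in its appendix, and $N_*=\tilde\Theta(n^{3/4})$. Its theorem covers both $B=n^{1/5}$ and $B=n^{1/2}$. Adam generalizes in the first case and fails in the second. If $d$ is so large that $N_*\ge n^{1+\kappa}$, then \eqref{eq:extra} cannot hold, and Theorem~\ref{thm:neg} applies to every $B$ from $\log^2n$ to $n^{1-\kappa}$.

\paragraph{The faulty step.} The proof of Lemma~C.4 of \cite{tang} (``nearly zero noise memorization'') subtracts $\Theta(\eta s\sigma_p)$ from $\la\wb_{j,r},\bxi_i\ra$ at each step dominated by weight decay. In fact such a step subtracts about $\eta\sum_k\sgn(\wb_{j,r}[k])\bz_i[k]$. Near initialization the signs in this sum are random, so it is only $\tilde O(\eta\sqrt s\,\sigma_p)$. A visit to sample $i$ can add $\Theta(\eta s\sigma_p)$. The inner product can therefore grow while the noise weights themselves shrink.

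\section{Proof Outline of the Main Results}\label{sec:outline}

Define the feature coordinates, their largest size, and the two \emph{feature margins} by
\[
a_{j,r}=\la\wb_{j,r},j\vb\ra,\qquad A=\max_{j,r}|a_{j,r}|,\qquad D_y=\sum_r\big[\sigma(a_{y,r})-\sigma(-a_{-y,r})\big].
\]
Say that $a_{j,r}$ \emph{serves} the class $j\sgn(a_{j,r})$. Then $\partial D_y/\partial a=\sigma'(|a|)$ if $a$ serves $y$, and $\partial D_y/\partial a=0$ otherwise. For any example,
\begin{equation}\label{eq:margin}
F_y-F_{-y}=D_y+\sum_r\big[\sigma(\la\wb_{y,r},\bz\ra-\alpha a_{y,r})-\sigma(\la\wb_{-y,r},\bz\ra+\alpha a_{-y,r})\big].
\end{equation}
We assume Condition~\ref{cond} and work on the event $\mathcal E$ of Lemma~\ref{lem:event}. It collects elementary facts about the data and the initialization, and has probability $1-O(n^{-2})$.

\subsection{Above the threshold}

Define the soft-thresholded initialization
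\[
\bar\wb^{(t)}_{j,r}[k]=\sgn\big(\wb^{(0)}_{j,r}[k]\big)\,\big[\,|\wb^{(0)}_{j,r}[k]|-\eta t\,\big]_+ .
\]

\begin{lemma}[Noise weights]\label{lem:noise}
Let $N\ge C\log\epsilon^{-1}$ and $k\ne1$. Write $x_t=\wb_{j,r}^{(t)}[k]$ and $\bar x_t=\bar\wb_{j,r}^{(t)}[k]$. For all $t\le T$,
\[
|x_t-\bar x_t|=O\Big(\eta N+\frac{\log n}{N}\min\{\eta t,|x_0|\}\Big).
\]
Moreover, for a constant $C'$, $|x_t|\le2\eta N$ whenever $\eta t\ge(1+C'N^{-1}\log n)|x_0|$.
\end{lemma}

The vector $\bar\wb^{(t)}_{j,r}$ is independent of the data, and on $\mathcal E$ its inner product with $\bz_i$ is $O(\sigma_0\log^2n)$. The error in each coordinate is $O(\sigma_0N^{-1}\log^2n)$, and $\|\bz_i\|_1\le s\sigma_p$. Hence
\begin{equation}\label{eq:inner}
|\la\wb_{j,r}^{(t)},\bz_i\ra|=O\big((1+s\sigma_p/N)\,\sigma_0\log^2n\big).
\end{equation}
Under \eqref{eq:extra} this gives $\alpha|\la\wb^{(t)}_{j,r},\bz_i\ra|^{q-1}=o(\sigma_0^{q-1})$, which is our only use of \eqref{eq:extra}. Also, every noise weight is $\tilde O(\sigma_0)$ and $\sigma_0s\sigma_p=O(1/n)$. So \eqref{eq:margin} gives
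\begin{equation}\label{eq:reduce}
F_y-F_{-y}=D_y+o(1)\qquad\text{whenever }\|\bz\|_1\le s\sigma_p\text{ and }A=\tilde O(1).
\end{equation}
It remains to follow $D_1$ and $D_{-1}$. Let $\Lambda=-\log(\lambda m^q)=\Theta(\log n)$.

\begin{lemma}[One epoch]\label{lem:epoch}
Assume the hypotheses of Theorem~\ref{thm:pos}. Suppose that at the start of an epoch $A\le m^4$, the coordinate $a$ serves $y$, and one of the following holds:
\begin{enumerate}
\item[(I)] $D_y\le1$ and $|a|\ge\sigma_0$;
\item[(II)] $D_y\le\min\{D_{-y},\Lambda\}+1$ and $|a|\ge1/m$.
\end{enumerate}
Then $a$ increases by $\Omega(\eta N)$ over the epoch.
\end{lemma}

Case (I) lifts both margins above $1$. Case (II) then raises the smaller margin until weight decay is strong enough to keep the weights bounded.

\begin{lemma}[Margins]\label{lem:margin}
Under the hypotheses of Theorem~\ref{thm:pos}, $A\le m^4$ at every step, and $D_{1},D_{-1}\ge1/2$ at every step after the first $O(1/\eta)$.
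\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By Lemma~\ref{lem:margin} and \eqref{eq:reduce}, $\Wb^{(T)}$ correctly classifies every example with $\|\bz\|_1\le s\sigma_p$. On $\mathcal E$ this includes all of $\mathcal S$. It includes a fresh example with probability $1-e^{-\Omega(s)}$.
\end{proof}

\subsection{Below the threshold}

Here we assume the hypotheses of Theorem~\ref{thm:neg}. The term $s\sigma_p/N$ in \eqref{eq:inner} is then nearly attained for a while. Put
\[
t_1=\lceil\sigma_0(\log n)^{1/4}/\eta\rceil,\qquad \varphi_t=\mathbb P\big(|\mathcal N(0,\sigma_0^2)|\ge\eta t\big),\qquad Z_t=\eta t\,s\sigma_p\varphi_t/N .
\]
Call sample $i$ \emph{aligned} with neuron $(j,r)$ if $y_i=j$ and $\la\wb^{(0)}_{j,r},\bz_i\ra\ge\sigma_0\|\bz_i\|_2$.

\begin{lemma}[Transient memorization]\label{lem:mem}
With probability $1-o(1)$, for all $i,j,r$ and $n^3\le t\le t_1$, we have $|\la\wb_{j,r}^{(t)},\bz_i\ra|=\tilde O(\sigma_0+Z_t)$, and $\la\wb_{j,r}^{(t)},\bz_i\ra\ge\Omega(Z_t)$ if $i$ is aligned with $(j,r)$.
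\end{lemma}

\begin{lemma}[Reversal]\label{lem:rev}
With probability $1-o(1)$, $a_{j,r}\le-\sigma_0$ at step $t_1$ for all $j,r$.
\end{lemma}

\begin{lemma}[No recovery]\label{lem:trap}
If $a_{j,r}\le-\sigma_0$ at some step, then $a_{j,r}<0$ at every later step.
\end{lemma}

These lemmas give the first claim of Theorem~\ref{thm:neg}. A symmetry argument in Appendix~\ref{app:neg} gives the second.

\section{Conclusion and Limitation}\label{sec:conc}

Once the noise weights are solved for, the generalization of mini-batch Adam reduces to the growth of two scalars. The same formula shows that the logarithmic batch condition of \cite{tang} must be supplemented by one involving $N_*$.

We treat only Theorem~4.2 of \cite{tang}, and make no claim about its large-batch or AdamW theorems. Our two results leave a factor $n^{o(1)}$ around $N_*$ undecided. Theorem~\ref{thm:neg} does not cover $B<\log^2n$ or $N=n^{o(1)}$, and its error bound needs $\epsilon\ge C_0\lambda\eta$; the remark in Appendix~\ref{app:neg} says what remains true for smaller constants. The failure is asymptotic. It does not conflict with the synthetic mini-batch experiment of \cite{tang}, in which $N=100$ and $N_*\le10$.

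\appendix

\section{Preliminaries}

\subsection{Parameters and the event $\mathcal E$}

Condition~\ref{cond} gives $\sigma_0=\Theta(1/(n\sqrt s))$, and
\[
\sigma_0s\sigma_p=O(1/n),\qquad \alpha\le n^{-\Omega(1)},\qquad \eta=O(\sigma_0n^{-3}s^{-3/2}),\qquad \log\lambda^{-1},\ \log\epsilon^{-1}=\Theta(\log n).
\]
We condition on the batch schedule. Let $L$ be a large constant depending only on $\beta_1,\beta_2$. Cut each epoch into \emph{blocks} of $L$ steps and a shorter remainder. A step is \emph{$y$-rich} if at least a quarter of its batch has label $y$. A block is \emph{$y$-poor} if it has no $y$-rich step.

\begin{lemma}\label{lem:event}
The following event $\mathcal E$ has probability $1-O(n^{-2})$.
\begin{enumerate}
\item[(a)] The $\bz_i$ have disjoint supports, $\|\bz_i\|_1\le s\sigma_p$, and $\|\bz_i\|_2=\Theta(\sigma_p\sqrt s)$.
\item[(b)] All initial weights have size at most $\sigma_0\log n$, and initially $\max_ra_{j,r}\ge\sigma_0$ for both $j$.
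\item[(c)] $|\la\bar\wb^{(t)}_{j,r},\bz_i\ra|=O(\sigma_0\log^2n)$ for all $i,j,r$ and $t\le T$.
\item[(d)] For both $y$, each epoch has at most $N/L^3$ $y$-poor blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
Two supports meet with probability at most $s^2/(d-1)=O(n^{-4})$, and each norm bound fails with probability $e^{-\Omega(s)}$. Part (b) follows from the Gaussian tail and $\mathbb P(\mathcal N(0,1)<1)^m\le n^{-2}$. Given the supports and an initialization satisfying (b), each of the polynomially many inner products in (c) is a centered Gaussian with standard deviation $O(\sigma_0\log n)$.

Within an epoch, blocks are $y$-poor independently, each with probability at most $e^{-LB/8}$. So at least $k=\lceil N/L^3\rceil$ of them are poor with probability at most
\[
\tbinom Nk e^{-kLB/8}\le\big(eL^3e^{-LB/8}\big)^k\le e^{-kLB/16}\le e^{-n/(16L^2)} .
\]
A union bound over the epochs gives (d).
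\end{proof}

\subsection{Gradients and updates}

Let $\ell(x)=1/(1+e^x)$, and let $\ell_i=\ell(F_{y_i}-F_{-y_i})$ on sample $i$. The function $\log\ell$ is $1$-Lipschitz. Adam commutes with a change of sign of a coordinate, so \eqref{eq:adam} applies to $a=a_{j,r}$. Differentiating gives
\begin{align}
p_t&=\frac1B\sum_{i\in\mathcal I_t}\ell_i\big[\sigma'(jy_ia)-\alpha\sigma'(\la\wb_{j,r},\bxi_i\ra)\big]-\lambda a&&\text{for }a=a_{j,r},\label{eq:pa}\\
p_t&=\frac1B\sum_{i\in\mathcal I_t}jy_i\ell_i\sigma'(\la\wb_{j,r},\bxi_i\ra)\bz_i[k]-\lambda x&&\text{for }x=\wb_{j,r}[k],\ k\ne1.\label{eq:px}
\end{align}
By Cauchy--Schwarz,
\[
|u_t|\le K:=(1-\beta_1)\big/\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)} .
\]
So on $\mathcal E$, all weights and all $|p_t|$ up to step $T$ are bounded by some $G=\poly(n)$. Fix $H=\Theta(\log n)$ with $\beta_2^{H/2}G\le\epsilon$. Since $\beta_1<\sqrt{\beta_2}$,
\begin{equation}\label{eq:memory}
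\text{the steps before $t-H$ contribute at most $\epsilon$ to $|M_t|$ and to $\sqrt{V_t}$.}
\end{equation}
Taking $C$ large in $N\ge C\log\epsilon^{-1}$ makes $H/N$ smaller than any prescribed constant.

\section{Proofs}

\subsection{Proofs for Theorem~\ref{thm:pos}}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The supports are disjoint, so at most one batch per epoch involves coordinate $k$. At all other steps $p_t=-\lambda x_t$. Call $t$ \emph{quiet} if $t\ge H$ and no batch in $[t-H,t]$ involves $k$. Any $l$ consecutive steps include $O(H(1+l/N))$ that are not quiet.

At a quiet step, $p_{t-h}=-\lambda x_t+O(\lambda\eta h)$ for $h\le H$. By \eqref{eq:memory} and the triangle inequality, $M_t=-\lambda x_t+O(\lambda\eta)$ and $\sqrt{V_t}+\epsilon=\lambda|x_t|+O(\lambda\eta)$. Hence
\begin{equation}\label{eq:quiet}
u_t=-\sgn(x_t)+O(\eta/|x_t|).
\end{equation}
Suppose $|x|\ge\eta N$ at steps $t,\dots,t+l-1$. Then $x$ keeps its sign through step $t+l$. Using \eqref{eq:quiet} at the quiet steps and $|u|\le K$ at the others,
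\begin{equation}\label{eq:slide}
|x_{t+l}|=|x_t|-\eta l+O\big(\eta H(1+l/N)\big).
\end{equation}
For large $C$ the error term is at most $\eta(N+l)/2$.

Let $t^*$ be the first step with $|x_{t^*}|<\eta N$. Applying \eqref{eq:slide} from step $0$ shows that $\eta t<(1+O(H/N))|x_0|$ for $t<t^*$, and gives the claimed bound on $|x_t-\bar x_t|$ for $t\le t^*$. Any later excursion above $\eta N$ starts below $\eta(N+K)$, so by \eqref{eq:slide} it stays below $2\eta N$. This proves the second claim. For $t>t^*$ the first claim follows from $|x_t|\le2\eta N$ and $|\bar x_t|\le|\bar x_{t^*}|\le\eta N+|x_{t^*}-\bar x_{t^*}|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $\gamma=\ell(D_y)\sigma'(|a|)$ at the start of the epoch, and let $f_t$ be the fraction of $\mathcal I_t$ with label $y$. During the epoch each weight moves by at most $K\eta N=o(\sigma_0)$. So $a$ changes by a factor $1+o(1)$, and $D_{\pm1}$ change by $o(1)$. By \eqref{eq:reduce}, $\ell_i=(1+o(1))\ell(D_{y_i})$.

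In both cases $\ell(D_{-y})=O(\ell(D_y))$ and $|a|\ge\sigma_0$. Thus the $\alpha$-term in \eqref{eq:pa} is $o(\gamma)$, by \eqref{eq:inner} and \eqref{eq:extra}. Next, $\gamma/|a|$ is $\Omega(\sigma_0^{q-2})$ in case (I) and $\Omega(\lambda m^2)$ in case (II). So $\lambda|a|$ and $\epsilon$ are $o(\gamma)$. Throughout the epoch, therefore,
\[
p_t=\gamma\,(f_t+o(1)).
\]
After the first $H$ steps of the epoch, \eqref{eq:memory} gives
\[
M_t\ge\gamma\big((1-\beta_1)f_t-o(1)\big),\qquad \sqrt{V_t}+\epsilon\le(1+o(1))\gamma .
\]
If such a step is $y$-rich, then $u_t\ge c:=(1-\beta_1)/5$. If the block preceding it is not $y$-poor, then $\sqrt{V_t}\ge\sqrt{1-\beta_2}\,\beta_2^L\gamma/5$, so $u_t\ge-o(1)$. At most $H+N/L^2$ steps are covered by neither estimate, and there $u_t\ge-K$. Every block that is not poor has a rich step, so the sum over the epoch satisfies
\[
\sum_tu_t\ \ge\ \frac{cN}{L}-\frac{(c+K)N}{L^2}-O(H)-o(N).
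\]
Choose $L\ge2(c+K)/c$, and then $C$ large. The right side is $\Omega(N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Consider the epochs before the first one that starts with $A>m^4$. Lemma~\ref{lem:epoch} applies to them, and within each of them $D_{\pm1}$ vary by $o(1)$. We will show that $A=O(m^3)$ throughout these epochs, so no epoch starts with $A>m^4$.

\emph{Stage I.} Fix $y$. As long as epochs start with $D_y\le1$, case (I) raises $\max_ra_{y,r}\ge\sigma_0$ by $\Omega(\eta N)$ per epoch. It also raises each $a_{-y,r}$ that is at most $-\sigma_0$, so all $a_{-y,r}$ stay above $-2\sigma_0\log n$. Thus $D_y\ge\Omega((\eta t)^q)-o(1)$, and $D_y$ exceeds $1$ within $O(1/\eta)$ steps.

\emph{Stage II.} We claim that $D_y$ gains at least $\eta N/m$ in any epoch that starts with
\[
\tfrac12\le D_y\le\max\big\{1,\ \min\{D_{-y},\Lambda\}+1\big\}.
\]
Coordinates with $|a|\ge1/m$ keep their sign, and those that serve $y$ increase, by Lemma~\ref{lem:epoch}. Since $D_y\ge1/2$, one of them is at least $(2m)^{-1/q}$, and it adds $\Omega(m^{-1+1/q}\eta N)$ to $D_y$. The coordinates with $|a|<1/m$ remove at most $O(m\cdot m^{1-q}\eta N)=O(\eta N/m)$. This proves the claim.

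It follows that after Stage I each $D_y$ stays above $1-o(1)$. It also follows that $\min_yD_y$ then gains at least $\eta N/m$ per epoch whenever it is at most $\Lambda$. Hence $\min_yD_y\ge\Lambda-1$ from some step $t_2=O(m\Lambda/\eta)=O(m^2/\eta)$ on.

\emph{The bound on $A$.} Up to step $t_2+H$ we have $A=O(m^2)$, because $|u_t|\le K$. For later steps we use the following consequence of \eqref{eq:memory}: if $p$ has constant sign and size at least $\lambda/2$ on $[t-H,t]$, then $u_t$ has that sign. Note that a coordinate moves by $o(1)$ in $H$ steps.

From step $t_2$ on, $\ell_i=O(\lambda m^q)$, so the $\alpha$-term in \eqref{eq:pa} is $o(\lambda)$. Then $a\le-1$ implies $p_t\ge\lambda/2$. A coordinate below $-2$ therefore moves up, and all coordinates stay above $-O(m^2)$.

Given this, $a_{y,r}\ge m^3$ implies $D_y\ge m^{3q}-O(m^{2q+1})\ge m^2$. Then $\ell_i=n^{-\omega(1)}$ for all samples with label $y$, and \eqref{eq:pa} gives $p_t\le-\lambda/2$. A coordinate above $m^3+1$ therefore moves down. Hence $A=O(m^3)$.
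\end{proof}

\subsection{Proofs for Theorem~\ref{thm:neg}}\label{app:neg}

For $t\le t_1$ we have $\varphi_t=n^{-o(1)}$ and $A=\tilde O(\sigma_0)$. In particular $\ell_i=\frac12+o(1)$, by \eqref{eq:reduce}.

\begin{proof}[Proof of Lemma~\ref{lem:mem}]
Fix $i,j,r$. Write $w_t,\bar w_t,\zeta_k$ for $\wb_{j,r}^{(t)},\bar\wb_{j,r}^{(t)},\bz_i[k]$, and put $z_t=\la w_t,\bz_i\ra$ and $\nu=N^{-1/2}$. Since $n^\kappa\le N=O(n^{-\kappa}\sqrt s)$,
\begin{equation}\label{eq:small}
\tilde O(\nu\,\eta t\,s\sigma_p/N)+\tilde O(\eta t\,\sigma_p\sqrt s)=o(Z_t).
\end{equation}
For a given $t\in[n^3,t_1]$, call $k$ in the support of $\bz_i$
\begin{itemize}
\item \emph{live} if $|w_0[k]|\ge\eta t+\nu\sigma_0$ and $|\zeta_k|\ge\nu\sigma_p$;
\item \emph{dead} if $|w_0[k]|\le\eta t-\nu\sigma_0$;
\item \emph{marginal} otherwise.
\end{itemize}

\emph{Concentration.} Each bound in \eqref{eq:mass}--\eqref{eq:sign2} fails with probability $n^{-\omega(1)}$, so we may assume them for all indices at once. First,
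\begin{equation}\label{eq:mass}
\sum_{k\text{ live}}|\zeta_k|=\Theta(s\sigma_p\varphi_t),\qquad \sum_{k\text{ marginal}}|\zeta_k|=O(\nu s\sigma_p),
\end{equation}
because the means have these orders and the fluctuations are $\tilde O(\sigma_p\sqrt s)$. Next, for $\tau<t$ let $\rho_{\tau,k}=|\bar w_\tau[k]/\zeta_k|$. Condition on $w_0$ and all $|\zeta_k|$, and apply Hoeffding's inequality to the signs of the $\zeta_k$. This gives
\begin{align}
\Big|\sum_{k\text{ not live}}\zeta_k(\bar w_t[k]-w_0[k])\Big|&=\tilde O(\eta t\,\sigma_p\sqrt s),\label{eq:sign1}\\
\max_{\rho}\Big|\sum_{k\text{ live},\ \rho_{\tau,k}\ge\rho}\zeta_k\sgn(w_0[k])\Big|&=\tilde O(\sigma_p\sqrt s),\label{eq:sign2}
\end{align}
where the maximum runs over at most $s+1$ distinct sums.

\emph{Upper bound.} Let $e_k=w_t[k]-\bar w_t[k]$. Since $t\ge N^3$, Lemma~\ref{lem:noise} gives $e_k=\tilde O(\eta t/N)$ for all $k$, and $|e_k|\le2\eta N\le2\eta t/N^2$ for dead $k$. By \eqref{eq:small} and \eqref{eq:mass},
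\begin{equation}\label{eq:dev}
\sum_{k\text{ live}}|\zeta_ke_k|=\tilde O(Z_t),\qquad\sum_{k\text{ not live}}|\zeta_ke_k|=o(Z_t).
\end{equation}
With Lemma~\ref{lem:event}(c), this gives $|z_t|=\tilde O(\sigma_0+Z_t)$.

\emph{Lower bound.} Let $i$ be aligned, so that $z_0=\tilde\Omega(\sigma_0)$. In any $n^3$ steps, $z$ moves by at most $K\eta n^3s\sigma_p=o(z_0)$. By induction it suffices to prove $z_t\ge z_0+\Omega(Z_t)$ for $t\ge n^3$, assuming that $z_\tau\ge z_0/2$ for all $\tau<t$. By \eqref{eq:sign1} and \eqref{eq:dev}, the coordinates that are not live contribute $o(Z_t)$ to $z_t-z_0$.

Let $k$ be live and $\tau<t$. By \eqref{eq:px}, $p_\tau=-\lambda w_\tau[k]+c_\tau\zeta_k$, where $c_\tau\ge0$ does not depend on $k$. We have $c_\tau=0$ unless $i\in\mathcal I_\tau$, and in that case $c_\tau=\tilde\Omega(\sigma_0^{q-1}/B)$. The bound on $\lambda$ then gives $c_\tau|\zeta_k|=\tilde\Omega(\lambda\sigma_0/\nu)$. So at every step
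\[
p_\tau^2=(1+\tilde O(\nu))\big(\lambda^2w_\tau[k]^2+c_\tau^2\zeta_k^2\big).
\]
Since $|\bar w_\tau[k]|\ge\nu\sigma_0$, Lemma~\ref{lem:noise} gives $w_{\tau-h}[k]=(1+\tilde O(\nu))\bar w_\tau[k]$ for $h\le\min\{H,\tau\}$. Also $\epsilon=O(\nu\lambda|\bar w_\tau[k]|)$. Hence
\begin{align*}
M_\tau&=-(1+\tilde O(\nu))\,b_1\lambda\bar w_\tau[k]+\hat c_\tau\zeta_k,\\
\sqrt{V_\tau}+\epsilon&=(1+\tilde O(\nu))\sqrt{b_2\lambda^2\bar w_\tau[k]^2+\Gamma_\tau\zeta_k^2},
\end{align*}
where $b_l=1-\beta_l^{\tau+1}$, and $\hat c_\tau,\Gamma_\tau\ge0$ are the moving averages of $c$ and $c^2$. Dividing,
\begin{equation}\label{eq:split}
u_\tau=-\sgn(w_0[k])\,\psi_\tau(\rho_{\tau,k})+\frac{\hat c_\tau\zeta_k}{\sqrt{V_\tau}+\epsilon}+\tilde O(\nu),\qquad\psi_\tau(\rho)=\frac{b_1}{\sqrt{b_2+\Gamma_\tau/(\lambda\rho)^2}} .
\end{equation}
We use \eqref{eq:split} at the $\tilde O(t/N)$ steps that are not quiet. At quiet steps we use \eqref{eq:quiet}, which has the same form with $\psi_\tau=1$, no middle term, and error $O(\eta/(\nu\sigma_0))=O(N^{-2})$. Multiply by $\eta\zeta_k$ and sum over live $k$ and $\tau<t$.
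\begin{itemize}
\item The errors total $\tilde O(\nu\eta t\,s\sigma_p/N)$.
\item Each $\psi_\tau$ is nonnegative, nondecreasing and $O(1)$. By summation by parts and \eqref{eq:sign2}, the first terms total $\tilde O(\eta t\,\sigma_p\sqrt s)$.
\item The middle terms are all nonnegative. If $i\in\mathcal I_\tau$, then $\hat c_\tau\ge(1-\beta_1)c_\tau$. Any other visit in the last $H$ steps has $c=(1+o(1))c_\tau$, so $\sqrt{V_\tau}+\epsilon=O(c_\tau|\zeta_k|)$. Each of the $\Omega(t/N)$ visits thus adds $\Omega(\eta|\zeta_k|)$ for every live $k$. By \eqref{eq:mass} the total is $\Omega(Z_t)$.
\end{itemize}
By \eqref{eq:small}, $z_t-z_0\ge\Omega(Z_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Given noise vectors with disjoint supports, the samples are aligned with a fixed neuron independently, each with probability above $0.07$. Since $B\ge\log^2n$, with probability $1-o(1)$ every batch has at least $B/20$ aligned samples for every neuron. Since $m=\polylog(n)$, with probability $1-o(1)$ we also have $A\le\sigma_0\log\log n$ initially.

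For $\sigma_0/\eta\le t\le t_1$ we have $t\ge n^3$, and
\[
\gamma_t:=\alpha Z_t^{q-1}\ge(\sigma_0\varphi_tN_*/N)^{q-1}\ge n^{\Omega(1)}\sigma_0^{q-1}.
\]
By Lemma~\ref{lem:mem}, the $\alpha$-term in \eqref{eq:pa} is $-\tilde\Theta(\gamma_t)$. The other terms, and $\epsilon$, are $\tilde O(\sigma_0^{q-1})$. So $p_t=-\tilde\Theta(\gamma_t)$. Over $H$ steps, $\gamma_t$ changes by a factor $1+o(1)$. For $t\ge\sigma_0/\eta+H$, \eqref{eq:memory} therefore gives
\[
M_t\le(1-\beta_1)p_t/2<0,\qquad V_t=\tilde\Theta(\gamma_t^2).
\]
Let $\beta=(1+\beta_2)/2$. Because $V_t/\gamma_t^2$ stays within polylogarithmic bounds, a step with $V_t\ge\beta V_{t-1}$ occurs at least once every $O(\log\log n)$ steps. At such a step,
\[
(1-\beta_2)p_t^2=V_t-\beta_2V_{t-1}\ge(1-\beta_2/\beta)V_t,
\]
so $u_t\le-\Omega(1)$. At the other steps $u_t<0$. The first $\sigma_0/\eta+H$ steps move $a_{j,r}$ by $O(\sigma_0)$. Thus at step $t_1$,
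\[
a_{j,r}\le\sigma_0\Big(\log\log n+O(1)-\Omega\Big(\frac{(\log n)^{1/4}}{\log\log n}\Big)\Big)\le-\sigma_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Write $a_t$ for the coordinate at step $t$, and let $\theta=(1+\beta_1)/2$. We propagate the property
\[
a_t<0\quad\text{and}\quad|a_{t-h}|\le\theta^{-h}|a_t|\ \text{ for all }0\le h\le t .
\]
It holds when $a_t\le-\sigma_0$, because a step has size at most $K\eta=o(\sigma_0)$. It passes to $t+1$ if $\eta u_t\le(1-\theta)|a_t|$. This is immediate when $|a_t|\ge K\eta/(1-\theta)$. Otherwise $|a_{t-h}|=O(\eta(h+1))$. Then \eqref{eq:pa} and $\eta\le\lambda$ give
\[
p_{t-h}\le\big(q|a_{t-h}|^{q-2}+\lambda\big)|a_{t-h}|\le O\big(\lambda(h+1)^{q-2}\theta^{-h}|a_t|\big).
\]
Since $\beta_1<\theta$, summing yields $M_t\le O(\lambda|a_t|)$, with a constant depending only on $q,\beta_1,\beta_2$. So $\eta u_t\le O(\lambda\eta/\epsilon)|a_t|\le(1-\theta)|a_t|$ for large $C_0$.
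\end{proof}

\begin{remark}
Only Lemma~\ref{lem:trap} uses $\epsilon\ge C_0\lambda\eta$. Suppose instead that $\eta\le\lambda/n$, as in \cite{tang}, and that $\epsilon=\Theta(\lambda\eta)$ with any constant. Then $p_t\le-\lambda a/2$ for $a\in[KH\eta,4KH\eta]$. By \eqref{eq:memory}, $u_t<0$ for $a\in[2KH\eta,3KH\eta]$. So after the reversal no feature coordinate ever exceeds $O(\eta\log n)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemmas~\ref{lem:rev} and~\ref{lem:trap}, with probability $1-o(1)$ all $a_{j,r}$ are negative at step $T$. In that case $D_{1},D_{-1}\le0$ and $D_1+D_{-1}\le-A^q<0$.

We now average over the training run and a test example together, without conditioning on $\mathcal E$. Let $U$ be the set of coordinates $k\ne1$ outside all training supports. The test noise $\bz$ is supported in $U$ with probability at least $1-ns^2/(d-1)=1-o(1)$. A weight in $U$ affects no other weight, and its final value is an odd function of its initial value.

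Condition on the training set, on such a $\bz$, on the initial weights outside $U$, and on each restriction $\wb^{(0)}_{j,r}|_U$ up to sign. This fixes all $a_{j,r}$, which we may assume negative. The numbers $z_{j,r}=\la\wb^{(T)}_{j,r},\bz\ra$ now have fixed sizes and independent uniform signs. Put
\[
R=\max_{j,r}|z_{j,r}|,\qquad\Delta=\sum_r\big[\sigma(z_{1,r})-\sigma(z_{-1,r})\big].
\]
Since $m\alpha=o(1)$, \eqref{eq:margin} gives
\[
F_y-F_{-y}=D_y+y\Delta+o(\max\{A,R\}^q).
\]
If $R\le A$, the margins for $y=1$ and $y=-1$ have a negative sum, so one label is misclassified. If $R>A$, note that flipping the sign of a largest $z_{j,r}$ changes $\Delta$ by $R^q$. So $|\Delta|\ge R^q/2$ with probability at least $1/2$, and then the label $-\sgn\Delta$ is misclassified. The test label is uniform and independent of everything else. The error probability is therefore at least $1/4-o(1)$.
\end{proof}

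\end{document}
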